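\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Wbar}{\overline{W}_2}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\mmse}{\mathrm{mmse}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nonlinear Transfer Functions of Diffusion Models:\\
A Spectral Criterion for Stationary Log-Concave Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On stationary Gaussian data with a spectral density, a diffusion model acts as a filter. One shift-invariant transfer function turns white noise into a sample of any size. Outside the Gaussian setting such a map need not exist, and in general the power spectrum does not reveal whether it does.

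We prove that the spectrum settles this question for all stationary log-concave signals on $\Z^k$. Such a signal is a shift-equivariant function of i.i.d.\ noise if and only if its spectral measure is absolutely continuous. In that case DDIM and DDPM, run with patch-averaged optimal denoisers, converge to such a function in mean square for a common seed, as the schedule is suitably refined and the patch grows. The spectrum alone determines a schedule and a number of steps that suffice at every resolution; our bounds do not quantify the patch size. If the spectrum has a singular part, the corresponding component is independent of the rest of the signal, and its energy is exactly the smallest squared Wasserstein error per site of any shift-equivariant generator driven by i.i.d.\ noise. No smoothness, strong convexity, Markov property or decay of correlations is assumed. As an application, every stationary log-concave gradient Gibbs field with a finite, convex, non-quadratic potential, such as the total variation prior, is a factor of i.i.d.\ noise.
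\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,ddim,sde} are often trained on crops or short segments and then run on much larger signals, through convolutional denoisers or by averaging overlapping patches \cite{multidiffusion}. This practice presumes that a local rule, applied a fixed number of times to white noise, can reproduce the distribution of the data at any size. The presumption concerns the data as much as the algorithm, and one would like to check it from something measurable, such as the power spectrum.

Our starting point is the spectral analysis of Benita, Elad and Keshet \cite{bek}. For Gaussian data, they write the sampler as a transfer function acting on the noise, and they design noise schedules from its frequency response. When the signal is shift-invariant, this transfer function is a linear filter. They also report that schedules computed from the covariance work well on non-Gaussian data, and they name the passage beyond Gaussianity as the next step. Two questions follow. \emph{Does a non-Gaussian signal have a transfer function that is independent of the resolution? Does its spectrum tell us?}

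For general signals the spectrum does not. There are $\pm1$ sequences with a flat spectrum that no filter of white noise, linear or not, can approximate (Section~\ref{sec:examples}). Deciding which processes are nonlinearly filtered noise is a problem that goes back to Wiener \cite{wiener}. Ornstein's theory identifies them as the Bernoulli processes \cite{ornstein,ow}, but its criteria involve the whole distribution and are hard to verify.

In this work we show that the Gaussian answer holds for the entire class of stationary log-concave signals, and that the diffusion sampler constructs the filter. This class contains the infinite-volume limits of convex image priors and of uniform distributions under convex constraints, and it is closed under linear filtering. The main difficulty lies at the start of the reverse process. An infinitely extended signal can remain partly visible under arbitrarily strong noise, and a sampler initialized with white noise lacks that part. Using the estimate of Guan \cite{guan} that led to the solution of the slicing problem \cite{kl}, we show that for log-concave signals only the singular part of the spectrum remains visible.

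Our contributions, for stationary log-concave signals on $\Z^k$, are as follows.
(i) When the spectrum is absolutely continuous, we construct the nonlinear transfer functions of DDIM and DDPM and bound the error of finite-step, finite-patch samplers uniformly over resolutions (Theorem~\ref{thm:transfer}).
(ii) We prove that absolute continuity is necessary and sufficient, that the singular and continuous components are always independent, and that the singular energy is the exact obstruction (Theorem~\ref{thm:criterion}).
(iii) In the absolutely continuous case we give a schedule, computed from the spectrum, that reaches a prescribed accuracy once the patch is large enough (Corollary~\ref{cor:schedule}).
(iv) We show that the criterion holds automatically for gradient Gibbs fields with a finite, convex, non-quadratic potential (Theorem~\ref{thm:gibbs}).

\section{Background}\label{sec:background}

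\textbf{Signals.}
A \emph{source} is a centered, square-integrable, stationary random field $X=(X(j))_{j\in\Z^k}$ with values in $\R^c$, where $c$ is the number of channels. We write $X_\Lambda$ for its restriction to a finite set $\Lambda$, and $\Lambda_n=\{0,\dots,n-1\}^k$. The source is \emph{log-concave} if every $X_\Lambda$ has a log-concave law, possibly supported on a proper subspace. Log-concavity is preserved by linear maps, independent sums and weak limits \cite{borell}. For a stationary field $U$ we use the per-site norm
\[
\|U\|^2=\E|U(0)|^2,\qquad\text{and we set}\qquad v=\|X\|^2 .
\]
The per-site Wasserstein distance $\Wbar(X,X')$ is the infimum of $\|X-X'\|$ over jointly stationary couplings. It controls all resolutions at once, since $W_2^2(X_\Lambda,X'_\Lambda)\le|\Lambda|\,\Wbar(X,X')^2$ for every finite $\Lambda$.

A square-integrable field is \emph{filtered noise}, or a \emph{factor of i.i.d.}, if it has the law of $T(\zeta)$, where the $\zeta(j)$ are i.i.d.\ in some standard Borel space and $T$ is a measurable map that commutes with shifts. Throughout, $Z$ denotes standard Gaussian white noise independent of the signal.

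\medskip\noindent\textbf{The spectrum.}
The spectral measure $\rho$ on the torus $[-\pi,\pi)^k$ is defined by $\E\langle X(j),X(0)\rangle=\int e^{i\langle j,\theta\rangle}\rho(d\theta)$. Write $\rho=f\,d\theta+\rho_\sing$, where $d\theta$ is the normalized Lebesgue measure. Let $v_\sing$ be the total mass of $\rho_\sing$, and define the spectral tail
\begin{equation}\label{eq:tail}
\tau(L)=v_\sing+\int_{\{f>L\}}f\,d\theta ,
\end{equation}
which decreases to $v_\sing$ as $L\to\infty$. Fix a symmetric Lebesgue-null set carrying $\rho_\sing$, and finitely supported real filters $q_l$ whose frequency responses converge to its indicator in $L^2(\rho+d\theta)$. Then
\begin{equation}\label{eq:filters}
\sum_j q_l(j)^2\to0,\qquad X^\sing:=\lim_l\, q_l*X,\qquad X^\ac:=X-X^\sing .
\end{equation}
The two components are uncorrelated and have spectral measures $\rho_\sing$ and $f\,d\theta$. Both are log-concave when $X$ is.

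\medskip\noindent\textbf{Samplers.}
We use variance-exploding coordinates, $\sigma_s^2=(1-\bar\alpha_s)/\bar\alpha_s$. A schedule is a sequence $0=\sigma_0<\sigma_1<\dots<\sigma_S$. Given denoisers $\hat D_s$, both samplers iterate
\begin{equation}\label{eq:sampler}
\hat x_{s-1}=(1-r_s)\,\hat x_s+r_s\,\hat D_s(\hat x_s)+w_s,\qquad s=S,\dots,1 .
\end{equation}
For DDIM the seed $\zeta$ is standard Gaussian white noise, and
\[
\hat x_S=\sigma_S\,\zeta,\qquad r_s=1-\sigma_{s-1}/\sigma_s,\qquad w_s=0 .
\]
For DDPM the seed is an independent standard Brownian motion $(\zeta_\gamma(j))_{\gamma\ge0}$ at each site, and
\[
\hat x_S=\sigma_S^2\,\zeta_{1/\sigma_S^2},\qquad r_s=1-\sigma_{s-1}^2/\sigma_s^2,\qquad
w_s=\sigma_{s-1}^2\big(\zeta_{1/\sigma_{s-1}^2}-\zeta_{1/\sigma_s^2}\big),
\]
with $w_1=0$. This is the usual DDPM noise, written so that different schedules can share a seed. With $h_s=\log(\sigma_s/\sigma_{s-1})$, we measure the coarseness of a schedule by
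\begin{equation}\label{eq:delta}
\Delta=\Big(\tfrac16\sum_{s=2}^S h_s^3\Big)^{1/2}\ \text{for DDIM},\qquad
\Delta=2\Big(\sum_{s=2}^S h_s^2\Big)^{1/2}\ \text{for DDPM}.
\end{equation}

\section{Analysis of diffusion processes}\label{sec:analysis}

We first study the denoiser, then the reverse process on a finite window, and finally let the window grow.

\subsection{The optimal denoiser for a log-concave input}

Let $Y_\sigma=X+\sigma Z$, and define
\[
\omega(\sigma)=\big\|\E[X\mid Y_\sigma]\big\|,\qquad \mmse(\sigma)=v-\omega(\sigma)^2 ,
\]
where the conditioning is on the entire noisy field. Thus $\omega(\sigma)^2$ is the energy per site that the best denoiser recovers. It is nonincreasing in $\sigma$. For a scalar Gaussian source, the Wiener filter gives $\omega(\sigma)^2=v_\sing+\int f^2/(f+\sigma^2)\,d\theta$. The next theorem shows that the spectrum also limits what a nonlinear denoiser can recover.

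\begin{theorem}\label{thm:denoiser}
There is a universal constant $C_0$ such that, for every log-concave source and all $\sigma,L>0$,
\begin{equation}\label{eq:omega}
\omega(\sigma)^2\le 2\tau(L)+\frac{C_0L\sqrt{cv}}{\sigma}.
\end{equation}
In particular, if $v_\sing=0$ then $\omega(\sigma)\to0$ as $\sigma\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:denoiser}. At noise level $\sigma$ the observation carries at most $v/(2\sigma^2)$ nats per site. We show that a small amount of information per coordinate cannot explain a fixed fraction of the variance of an isotropic log-concave vector. This handles the eigendirections of variance at most $2L$, and the other directions hold energy at most $2\tau(L)$ per site.

A practical denoiser sees only a bounded neighborhood. We call $\hat D$ \emph{admissible} if $\hat D(y)(j)=g(y_{j+K})$ for a finite set $K$ and a Lipschitz function $g$, and if
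\begin{equation}\label{eq:nonexp}
\|\hat D(U)-\hat D(U')\|\le\|U-U'\|
\end{equation}
for all jointly stationary square-integrable fields $U,U'$. Its \emph{excess error} at level $\sigma$ is the number $\varepsilon\ge0$ given by
\[
\varepsilon^2=\|\hat D(Y_\sigma)-X\|^2-\mmse(\sigma).
\]
The basic example is patch averaging \cite{ea,multidiffusion}. Let $D^n_\sigma$ be the MMSE denoiser of the window $X_{\Lambda_n}$, and let $\mmse_n(\sigma)$ be its mean squared error per site. The \emph{patch-averaged denoiser} $\bar D^n_\sigma$ applies $D^n_\sigma$ to every translate of $\Lambda_n$ and averages the $n^k$ estimates obtained at each site.

\begin{lemma}\label{lem:patch}
For a log-concave source, $\bar D^n_\sigma$ is admissible. Its squared excess error is at most $\mmse_n(\sigma)-\mmse(\sigma)$, which tends to $0$ as $n\to\infty$.
\end{lemma}

This lemma is also proved in Appendix~\ref{app:denoiser}.

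\subsection{The reverse process on a finite window}

On a window, the exact reverse process satisfies recursion \eqref{eq:sampler} up to small residuals. For random vectors we write $\|\cdot\|_2$ for the ordinary $L^2$ norm.

\begin{lemma}\label{lem:window}
Let $\xi$ be a centered log-concave vector in $\R^d$, with MMSE denoisers $D_\sigma$. For each of the two samplers there is a process $(x(\sigma))_{\sigma\ge0}$, which is a measurable function of the $d$-dimensional seed, such that $x(\sigma)$ has the law of $\xi+\sigma Z$. Moreover, for every schedule,
\begin{gather}
\|x(\sigma_S)-\hat x_S\|_2\le\|D_{\sigma_S}(\xi+\sigma_SZ)\|_2,\label{eq:init}\\
x(\sigma_{s-1})=(1-r_s)\,x(\sigma_s)+r_sD_{\sigma_s}(x(\sigma_s))+w_s+e_s,\label{eq:step}\\
\sum_{s=1}^S\|e_s\|_2\le2\sqrt d\,\sigma_1+\|\xi\|_2\,\Delta .\label{eq:residual}
\end{gather}
\end{lemma}

The process is the probability flow for DDIM and the reverse diffusion for DDPM; see Appendix~\ref{app:window}. When $\xi=X_{\Lambda_m}$, we denote the map from the seed to $x(0)$ by $T_m$. It is the transfer function at resolution $m$.

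\subsection{Passing to infinite resolution}

\begin{theorem}\label{thm:transfer}
Let $X$ be a log-concave source with $v_\sing=0$, and fix one of the two samplers. There is a measurable map $T$, commuting with shifts, such that $T(\zeta)$ has the law of $X$ and the following hold.
\begin{enumerate}
\item[(a)] For every schedule and all admissible denoisers $\hat D_s$, with excess errors $\varepsilon_s$ at the levels $\sigma_s$,
\begin{equation}\label{eq:main}
\|\hat x_0-T(\zeta)\|\le\omega(\sigma_S)+2\sqrt c\,\sigma_1+\sqrt v\,\Delta+\sum_{s=1}^Sr_s\varepsilon_s .
\end{equation}
\item[(b)] The finite-resolution transfer functions converge to $T$:
\[
\lim_{m\to\infty}m^{-k}\,\E\big|T_m(\zeta_{\Lambda_m})-T(\zeta)_{\Lambda_m}\big|^2=0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. We tile the lattice by large windows and run the exact reverse process separately in each, using the same seed as the sampler. By \eqref{eq:nonexp}, errors add up without being amplified. Every accurate sampler is therefore close to the same reference field, so any two are close to each other, and $T$ is their common limit.

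The four terms in \eqref{eq:main} account for initialization, the last step, discretization and denoiser error. The map $T$ depends on neither the schedule nor the denoisers. Accurate admissible models with different receptive fields and schedules thus produce nearly the same sample from the same seed.

\section{The spectral criterion and spectral schedules}\label{sec:criterion}

The initialization term in \eqref{eq:main} reflects an actual obstruction. The following lower bound does not need log-concavity.

\begin{theorem}\label{thm:lower}
For every source $X$ and every filtered noise $\hat X$,
\[
\Wbar(X,\hat X)^2\ \ge\ \lim_{\sigma\to\infty}\omega(\sigma)^2\ \ge\ v_\sing .
\]
\end{theorem}

The reason is that filtered noise becomes invisible at high noise levels, however it is coupled to $X$. The bound applies to every shift-equivariant network driven by i.i.d.\ noise, whatever its depth or receptive field. Combining it with Theorem~\ref{thm:transfer} leads to our main result.

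\begin{theorem}\label{thm:criterion}
For a log-concave source $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] The spectral measure of $X$ is absolutely continuous.
\item[(ii)] $X$ is filtered noise.
\item[(iii)] For every $\delta>0$, some finite-step DDIM sampler with patch-averaged denoisers satisfies $\Wbar(X,\hat x_0)\le\delta$.
\item[(iv)] The same holds for DDPM.
\end{enumerate}
Whether or not these conditions hold, $X^\ac$ is filtered noise, $X^\ac$ and $X^\sing$ are independent, and
\begin{equation}\label{eq:exact}
\min_{\hat X\ \mathrm{filtered\ noise}}\Wbar(X,\hat X)^2=\lim_{\sigma\to\infty}\omega(\sigma)^2=v_\sing .
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:criterion}. Every log-concave source is thus, in law, a sum $X^\sing+T(\zeta)$ of two independent parts, as in the Gaussian case, except that the filter is now nonlinear. Factors of i.i.d.\ fields are Bernoulli \cite{ow}, and Bernoulli fields have absolutely continuous spectra. Hence, in this class, the covariance alone decides the Bernoulli property.

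The first three terms of \eqref{eq:main} are controlled by the spectrum, so the schedule can be chosen without any further knowledge of the distribution.

\begin{corollary}\label{cor:schedule}
Fix $c$, an absolutely continuous spectral measure of mass $v$, and $\delta>0$. Choose $L$ with $\tau(L)\le\delta^2/4$, and set
\[
\sigma_1=\frac{\delta}{2\sqrt c},\qquad
\sigma_S=\max\Big\{2\sigma_1,\ \frac{2C_0L\sqrt{cv}}{\delta^2}\Big\},\qquad
\ell=\log\frac{\sigma_S}{\sigma_1}.
\]
Take $S\ge2$ geometrically spaced levels, with
\[
S\ge1+\frac{\sqrt{v\ell^3/6}}{\delta}\quad\text{for DDIM},\qquad
S\ge1+\frac{4v\ell^2}{\delta^2}\quad\text{for DDPM}.
\]
Then for every log-concave source with this spectral measure, and all sufficiently large patch sizes (depending on the source), the patch-averaged sampler satisfies $\Wbar(X,\hat x_0)\le4\delta$.
\end{corollary}

Indeed, by \eqref{eq:omega} and $h_s=\ell/(S-1)$, each of the first three terms of \eqref{eq:main} is at most $\delta$. The fourth tends to zero by Lemma~\ref{lem:patch}.

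\section{Related work}

Gaussian models of diffusion sampling are developed in \cite{bek,pg,wv}, with sharp discretization analyses in \cite{hmp,pbm}. Beyond Gaussians, Wasserstein guarantees are available under strong or weak log-concavity; see \cite{steph,koike} and their references. Stability of the noise-to-sample map is studied in \cite{cep,axy}. These works concern a distribution on $\R^d$ and its global score. They do not address whether the maps have a limit as a stationary signal grows. Errors due to local denoisers are bounded in \cite{gottwald} under a locality assumption on the target, and limitations of local generators are examined in \cite{na}.

In ergodic theory, the equivalence of (i) and (ii) in Theorem~\ref{thm:criterion} is classical for Gaussian fields. Spectral measures of general factors of i.i.d.\ are characterized in \cite{bv}. The implication (ii)$\Rightarrow$(i) holds for every source, so the new direction is the converse. We know of no earlier proof of it, or of the independence statement, for general log-concave fields. Comparison with independent blocks is standard in Ornstein theory \cite{shields}. Theorem~\ref{thm:lower} is an estimation-theoretic form of the disjointness of Bernoulli and zero-entropy systems \cite{furstenberg}. The closest precedent for our construction is the work of Nam, Sly and Zhang \cite{nsz}. They use a stochastic differential equation driven by the posterior mean to realize the free Ising model on regular trees, in a range of temperatures, as a factor of i.i.d.

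From convex geometry we use one deep result, Guan's bound on posterior covariances \cite{guan,kl}. The other analytic tools are well established. Contractivity of the reverse heat flow for log-concave measures goes back to Kim and Milman \cite{km}, and the Dirichlet energy computation in Appendix~\ref{app:window} is of the kind used by Klartag and Putterman \cite{kp}. The martingale description of DDPM follows \cite{em,benton}. Our uniqueness argument at infinite noise is a version of Nagumo's criterion for differential equations.

\section{Examples}\label{sec:examples}

\subsection{Convex Gibbs priors}

Many image priors penalize differences between neighboring pixels through a convex function $V:\R\to\R$. Total variation, Huber and $|t|^p$ penalties are of this form. In statistical physics these models are called gradient Gibbs fields \cite{fs,sheffield}. The stationary object is the field of differences $\eta=(\eta_e)$, indexed by the positively oriented edges of $\Z^k$ and viewed as a signal with $k$ channels.

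For a finitely supported $\psi:\Z^k\to\R$, let
\[
H_\psi(\eta)=\sum_e\big[V(\eta_e+\nabla_e\psi)-V(\eta_e)\big].
\]
We use only the following consequence of the Gibbs property: for all such $\psi$ and all bounded measurable $G$,
\begin{equation}\label{eq:gibbs}
\E\,G(\eta-\nabla\psi)=\E\big[G(\eta)\,e^{-H_\psi(\eta)}\big].
\end{equation}
The usual infinite-volume fields are weak limits of the densities proportional to $\exp(-\sum_eV(\nabla_e\phi))$ on growing tori. They are stationary and log-concave, and they satisfy \eqref{eq:gibbs}.

\begin{theorem}\label{thm:gibbs}
Let $V:\R\to\R$ be convex and not a polynomial of degree at most two. Let $\eta$ be a stationary log-concave field satisfying \eqref{eq:gibbs}. Then $\eta-\E\eta$ has an absolutely continuous spectrum. Consequently $\eta$ is a factor of i.i.d., and Theorem~\ref{thm:transfer} applies to $\eta-\E\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:gibbs}, uses no estimate on correlations. It rests on the independence statement of Theorem~\ref{thm:criterion}: for a non-quadratic potential, changing the singular component would change the law of the local fluctuations. The quadratic case must be excluded, because adding an independent Gaussian global slope preserves both \eqref{eq:gibbs} and log-concavity.

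\subsection{Signals with a random global level}

Suppose that a source has a spectral atom of mass $b$ at frequency zero, such as a random overall brightness. By Theorem~\ref{thm:lower}, every shift-equivariant sampler driven by i.i.d.\ noise has squared error at least $b$ per site in the limit of large resolution, for any terminal noise level. This agrees with the brightness bias reported in \cite{lin}. For log-concave sources, Theorem~\ref{thm:criterion} justifies a remedy: draw the singular component separately and add it to a sample of $X^\ac$.

\subsection{Signals that are not log-concave}

Log-concavity cannot be dropped from Theorem~\ref{thm:criterion}. The stationary Rudin--Shapiro process takes values $\pm1$, has spectral density $f\equiv1$, and has only $O(n)$ distinct patterns of length $n$ \cite{queffelec}. By the I--MMSE formula \cite{gsv},
\[
\frac{n\,\mmse_n(\sigma)}{2\sigma^2}\le I\big(X_{\Lambda_n};(Y_\sigma)_{\Lambda_n}\big)=O(\log n).
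\]
Hence $\omega\equiv1$, and Theorem~\ref{thm:lower} places this process at distance at least $1$ from every filtered noise. Gaussian white noise has the same spectrum and is itself filtered noise.

\section{Discussion}

For stationary log-concave signals, the power spectrum determines whether a resolution-independent transfer function exists. It gives the exact loss when none does, and a sufficient noise schedule when one does. This is a precise sense in which a Gaussian spectral analysis remains valid for data whose optimal denoisers are nonlinear.

\textbf{Limitations:} Log-concavity excludes multimodal data. We prove that large patches suffice, but we give no rate for $\mmse_n-\mmse$. Learned denoisers are covered only when they satisfy \eqref{eq:nonexp}. The step counts in Corollary~\ref{cor:schedule} are sufficient, and we do not claim that they are optimal.

\appendix

\section{The Optimal Denoiser for a Log-Concave Input}\label{app:denoiser}

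\subsection{Standard facts}

Let $\xi$ be a square-integrable vector in $\R^d$. The I--MMSE formula \cite{gsv} states that
\begin{equation}\label{eq:immse}
I(\xi;\sqrt\gamma\,\xi+Z)=\frac12\int_0^\gamma\E\big|\xi-\E[\xi\mid\sqrt t\,\xi+Z]\big|^2dt\ \le\ \frac\gamma2\tr\Cov(\xi).
\end{equation}
If $p_\sigma$ is the density of $\xi+\sigma Z$, Tweedie's formula gives $D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)$ and
\[
\nabla D_\sigma(y)=\I+\sigma^2\nabla^2\log p_\sigma(y)=\sigma^{-2}\Cov(\xi\mid\xi+\sigma Z=y).
\]
When $\xi$ is log-concave, so is $p_\sigma$, and therefore
\begin{equation}\label{eq:jacobian}
0\preceq\nabla D_\sigma\preceq\I .
\end{equation}

\begin{lemma}\label{lem:limit}
If $U,Y$ are jointly stationary fields and $\|U\|<\infty$, then
\[
\lim_{n\to\infty}n^{-k}\,\E\big|\E[U_{\Lambda_n}\mid Y_{\Lambda_n}]\big|^2=\big\|\E[U\mid Y]\big\|^2 .
\]
In particular, $\mmse_n(\sigma)\to\mmse(\sigma)$.
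\end{lemma}

\begin{proof}
By Jensen's inequality, each site contributes at most the right-hand side. A site $j$ with $j+[-R,R]^k\subset\Lambda_n$ contributes at least $\E|\E[U(0)\mid Y_{[-R,R]^k}]|^2$. For fixed $R$, the fraction of such sites tends to one. Let $R\to\infty$ and use martingale convergence.
\end{proof}

\subsection{Proof of Lemma \ref{lem:patch}}

By \eqref{eq:jacobian}, $D_\sigma^n$ is $1$-Lipschitz, so $\bar D^n_\sigma$ is given by a Lipschitz function of finitely many sites. Convexity of the squared norm and stationarity give
\[
\|\bar D^n_\sigma(U)-\bar D^n_\sigma(U')\|^2
\le n^{-k}\,\E\big|D^n_\sigma(U_{\Lambda_n})-D^n_\sigma(U'_{\Lambda_n})\big|^2\le\|U-U'\|^2 .
\]
In the same way, $\|\bar D^n_\sigma(Y_\sigma)-X\|^2\le\mmse_n(\sigma)$. Lemma~\ref{lem:limit} completes the proof. \qed

\subsection{Little information explains little variance}

We use the following result. A vector is \emph{isotropic} if it is centered and has identity covariance.

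\begin{theorem}[Guan \cite{guan}; see also \cite{kl}]
There is a universal constant $C_G$ such that, for every isotropic log-concave $\xi$ in $\R^d$ and every $\gamma>0$,
\[
\E\tr\big[\Cov(\xi\mid\sqrt\gamma\,\xi+Z)^2\big]\le C_G\,d .
\]
\end{theorem}

The left-hand side is the derivative in $\gamma$ of $\E|\E[\xi\mid\sqrt\gamma\,\xi+Z]|^2$, a standard identity of stochastic localization \cite{em,kl}. Hence
\begin{equation}\label{eq:guan}
\E\big|\E[\xi\mid\sqrt\gamma\,\xi+Z]\big|^2\le C_G\,\gamma d .
\end{equation}
The next lemma extends this from Gaussian observations to arbitrary ones.

\begin{lemma}\label{lem:info}
Let $\xi$ be isotropic and log-concave in $\R^d$, and let $W$ be any random variable on the same space. Then
\[
\E\big|\E[\xi\mid W]\big|^2\le2\sqrt{C_G\,d\,I(\xi;W)} .
\]
\end{lemma}

\begin{proof}
Let $Y'=\sqrt\gamma\,\xi+Z'$, with $Z'$ standard Gaussian and independent of $(\xi,W)$. By \eqref{eq:immse} and \eqref{eq:guan},
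\[
I(\xi;Y')\ge\frac{\gamma d}2-\frac{C_G\gamma^2d}4 .
\]
The chain rule, and \eqref{eq:immse} applied conditionally on $W$, give
\[
I(\xi;Y')\le I(\xi;W)+I(\xi;Y'\mid W)\le I(\xi;W)+\frac\gamma2\Big(d-\E\big|\E[\xi\mid W]\big|^2\Big).
\]
Thus $\E|\E[\xi\mid W]|^2\le2I(\xi;W)/\gamma+C_G\gamma d/2$. Optimize over $\gamma>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:denoiser}}

Let $\Lambda=\Lambda_n$, $N=n^k$, $\xi=X_\Lambda$, $W=(Y_\sigma)_\Lambda$ and $\Sigma=\Cov(\xi)$.

Split the matrix-valued spectral measure of $X$ into its absolutely continuous part on $\{f\le L\}$ and the remainder. The density of the first part is positive semidefinite with trace at most $L$, so it is bounded by $L\I$. By Parseval's identity, the corresponding splitting $\Sigma=\Sigma'+\Sigma''$ satisfies
\[
0\preceq\Sigma'\preceq L\I,\qquad\Sigma''\succeq0,\qquad\tr\Sigma''=N\tau(L).
\]
Let $Q$ and $P$ be the spectral projections of $\Sigma$ for the eigenvalues in $(2L,\infty)$ and in $(0,2L]$. Then $\xi=Q\xi+P\xi$ almost surely.

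For the large eigenvalues,
\[
\tr(Q\Sigma)\le L\tr Q+N\tau(L)\le\tfrac12\tr(Q\Sigma)+N\tau(L),
\]
so $\E|\E[Q\xi\mid W]|^2\le\tr(Q\Sigma)\le2N\tau(L)$.

For the others, $\tilde\xi=\Sigma^{-1/2}P\xi$ is isotropic and log-concave in the range of $P$, whose dimension is at most $cN$. By data processing and \eqref{eq:immse}, $I(\tilde\xi;W)\le Nv/(2\sigma^2)$. Lemma~\ref{lem:info} gives
\[
\E\big|\E[P\xi\mid W]\big|^2\le2L\,\E\big|\E[\tilde\xi\mid W]\big|^2\le\frac{NL\sqrt{8C_G\,cv}}{\sigma}.
\]
Add the two orthogonal contributions, divide by $N$, and apply Lemma~\ref{lem:limit}. This proves \eqref{eq:omega} with $C_0=\sqrt{8C_G}$. For the last assertion, let $\sigma\to\infty$ and then $L\to\infty$. \qed

\section{The Reverse Process on a Finite Window}\label{app:window}

Here we prove Lemma~\ref{lem:window}. For each sampler we construct the process together with a seed of the correct law. We then show that the seed determines the process.

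Write $a(\sigma)=D_\sigma(x(\sigma))$. Since $x(\sigma)$ will have the law of $\xi+\sigma Z$, the norm $\|a(\sigma)\|_2$ is nonincreasing in $\sigma$. In fixed dimension it tends to zero as $\sigma\to\infty$, for instance by \eqref{eq:immse} and Lemma~\ref{lem:info} applied to the whitened vector.

\subsection{DDIM}

\textbf{Construction and initialization.}
By \eqref{eq:jacobian}, the equation
\begin{equation}\label{eq:ode}
x'(\sigma)=\frac{x(\sigma)-D_\sigma(x(\sigma))}{\sigma}
\end{equation}
has a global flow on $(0,\infty)$. This flow transports the densities $p_\sigma$, because the heat equation is its continuity equation. Start it with $x(1)\sim p_1$.

Since $(x/\sigma)'=-a/\sigma^2$, the limit $\zeta=\lim_{\sigma\to\infty}x(\sigma)/\sigma$ exists in $L^2$ and is standard Gaussian. Moreover,
\[
x(\sigma)-\sigma\zeta=\sigma\int_\sigma^\infty a(u)\,\frac{du}{u^2},
\]
which has norm at most $\|a(\sigma)\|_2$. This is \eqref{eq:init}.

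The right-hand side of \eqref{eq:ode} has the law of $\E[Z\mid\xi+\sigma Z]$, so its norm is at most $\sqrt d$. Thus $x(0)=\lim_{\sigma\to0}x(\sigma)$ exists and has the law of $\xi$. The last residual satisfies
\[
\|e_1\|_2=\|x(0)-a(\sigma_1)\|_2\le\|x(0)-x(\sigma_1)\|_2+\|x(\sigma_1)-a(\sigma_1)\|_2\le2\sqrt d\,\sigma_1 .
\]

\noindent\textbf{An energy estimate.}
We claim that
\begin{equation}\label{eq:energy}
\int_0^\infty\sigma\,\|a'(\sigma)\|_2^2\,d\sigma\le\tfrac12\|\xi\|_2^2 .
\end{equation}
Use the time $t=\sigma^2$, denote the $t$-derivative along trajectories by a dot, and omit the subscripts of $p$ and $D$. Let $\mathcal L g=p^{-1}\operatorname{div}(p\nabla g)$, acting coordinatewise.

The differentiations and integrations by parts below are justified as follows. Spatial derivatives of $D$ are posterior cumulants divided by powers of $t$. The posterior is log-concave with covariance at most $t\I$, so these derivatives are bounded in space, locally uniformly in $t$. Also $\nabla\log p$ grows at most linearly, and $p$ has exponential tails.

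Both $p$ and $pD$ solve the heat equation, and the velocity of the flow is $-\frac12\nabla\log p$. It follows that
\[
\dot a=\tfrac12\mathcal LD,\qquad
(\nabla D)^{\textstyle\cdot}=\tfrac12\nabla\mathcal LD+\tfrac12\,\nabla D\,\nabla^2\log p .
\]
Set $\mathcal E(t)=\E\|\nabla D\|_F^2$, with the expectation taken under $p$. Integration by parts and log-concavity give
\[
\frac{d}{dt}\|a\|_2^2=-\mathcal E,\qquad
\frac{d\mathcal E}{dt}=-\E|\mathcal LD|^2+\E\tr\big(\nabla D\,\nabla^2\log p\,\nabla D\big)\le-4\|\dot a\|_2^2 .
\]
Therefore
\[
4\int_0^\infty t\,\|\dot a\|_2^2\,dt=\int_0^\infty\!\!\int_u^\infty4\|\dot a\|_2^2\,dt\,du\le\int_0^\infty\mathcal E(u)\,du\le\|\xi\|_2^2 .
\]
The left-hand side of \eqref{eq:energy} equals $2\int_0^\infty t\|\dot a\|_2^2\,dt$, which proves the claim.

\medskip\noindent\textbf{The remaining residuals.}
For $s\ge2$, integrating $(x/\sigma)'=-a/\sigma^2$ gives \eqref{eq:step} with
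\[
e_s=\sigma_{s-1}\int_{\sigma_{s-1}}^{\sigma_s}\frac{a(u)-a(\sigma_s)}{u^2}\,du
=-\int_{\sigma_{s-1}}^{\sigma_s}\Big(1-\frac{\sigma_{s-1}}u\Big)a'(u)\,du .
\]
Since $1-\sigma_{s-1}/u\le\log(u/\sigma_{s-1})$, the Cauchy--Schwarz inequality yields
\[
\|e_s\|_2\le\Big(\frac{h_s^3}3\Big)^{1/2}\Big(\int_{\sigma_{s-1}}^{\sigma_s}u\,\|a'(u)\|_2^2\,du\Big)^{1/2}.
\]
Sum over $s$, apply Cauchy--Schwarz again, and use \eqref{eq:energy}. This gives \eqref{eq:residual}.

\subsection{DDPM}

Let $y_\gamma=\gamma\xi+B_\gamma$, where $B$ is a standard Brownian motion independent of $\xi$. Put $x(\sigma)=\sigma^2y_{1/\sigma^2}$ and $x(0)=\xi$. The current observation is a sufficient statistic for $\xi$, so
\[
M_\gamma:=\E[\xi\mid y_t,\ t\le\gamma]=a(\gamma^{-1/2}).
\]
This is a martingale. By the innovation theorem, $\zeta_\gamma=y_\gamma-\int_0^\gamma M_t\,dt$ is a standard Brownian motion \cite{em}.

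Write $\gamma_s=\sigma_s^{-2}$. Then $x(\sigma_S)-\hat x_S=\gamma_S^{-1}\int_0^{\gamma_S}M_t\,dt$, which gives \eqref{eq:init}. For $s\ge2$, equation \eqref{eq:step} holds with
\[
e_s=\frac1{\gamma_{s-1}}\int_{\gamma_s}^{\gamma_{s-1}}(M_t-M_{\gamma_s})\,dt,\qquad
\|e_s\|_2\le r_s\big(\|M_{\gamma_{s-1}}\|_2^2-\|M_{\gamma_s}\|_2^2\big)^{1/2}.
\]
We have $r_s\le2h_s$, and the differences of squared norms sum to at most $\|\xi\|_2^2$. Finally, $\|e_1\|_2=\|\xi-a(\sigma_1)\|_2\le\sqrt d\,\sigma_1$. Cauchy--Schwarz gives \eqref{eq:residual}.

\subsection{The seed determines the process}

Let $x,\tilde x$ be conditionally independent copies given $\zeta$. In the DDPM case the Brownian terms cancel in their difference. For both samplers,
\[
(x-\tilde x)'=\frac\kappa\sigma\Big[(x-\tilde x)-\big(D_\sigma(x)-D_\sigma(\tilde x)\big)\Big],
\]
with $\kappa=1$ for DDIM and $\kappa=2$ for DDPM. By \eqref{eq:jacobian}, $|x(\sigma)-\tilde x(\sigma)|$ is nondecreasing in $\sigma$. By \eqref{eq:init}, its $L^2$ norm is at most $2\|a(\sigma)\|_2$, which tends to zero as $\sigma\to\infty$. Hence $x=\tilde x$ almost surely, so $x$ is a measurable function of $\zeta$. \qed

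\section{Passing to Infinite Resolution}\label{app:transfer}

Here we prove Theorem~\ref{thm:transfer}. Denote the right-hand side of \eqref{eq:main} by $\mathcal B$.

\medskip\noindent\textbf{The reference fields.}
Fix $m$. Tile $\Z^k$ by translates of $\Lambda_m$, with an offset $O$ that is uniform modulo $m$ and independent of the seed. On each tile, run the process of Lemma~\ref{lem:window} for $\xi=X_{\Lambda_m}$, using the restriction of $\zeta$ to that tile. Let $x^m(\sigma)$, $a^m(\sigma)$ and $e^m_s$ be the resulting fields of states, denoised states and residuals. They are jointly stationary with $\zeta$, and hence with every sampler that has admissible denoisers. Lemma~\ref{lem:window} with $d=cm^k$ gives
\begin{equation}\label{eq:blocks}
\|x^m(\sigma_S)-\hat x_S\|^2\le v-\mmse_m(\sigma_S),\qquad
\sum_s\|e_s^m\|\le2\sqrt c\,\sigma_1+\sqrt v\,\Delta .
\end{equation}

\noindent\textbf{The denoiser on the reference fields.}
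We claim that
\begin{equation}\label{eq:excess}
\lim_{m\to\infty}\big\|\hat D_s(x^m(\sigma_s))-a^m(\sigma_s)\big\|=\varepsilon_s .
\end{equation}
Let $X^m$ consist of independent copies of $X_{\Lambda_m}$ on the tiles, and let $Y^m=X^m+\sigma_sZ$. The triple $(O,x^m(\sigma_s),a^m(\sigma_s))$ has the law of $(O,Y^m,\E[X^m\mid O,Y^m])$. By orthogonality, the squared norm in \eqref{eq:excess} equals
\[
\|\hat D_s(Y^m)-X^m\|^2-\mmse_m(\sigma_s).
\]
Let $K$ be the receptive field of $\hat D_s$. With probability tending to one, the offset puts $K\cup\{0\}$ inside one tile. Given such an offset, the mean squared error at the origin equals $\|\hat D_s(Y_{\sigma_s})-X\|^2$. Given any other offset, it is bounded uniformly in $m$, because the local rule is Lipschitz. Since $\mmse_m\to\mmse$, the claim follows.

\medskip\noindent\textbf{Propagation of errors.}
Subtract \eqref{eq:step} from \eqref{eq:sampler}. The noise terms cancel, and \eqref{eq:nonexp} gives
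\[
\|\hat x_{s-1}-x^m(\sigma_{s-1})\|\le\|\hat x_s-x^m(\sigma_s)\|
+r_s\big\|\hat D_s(x^m(\sigma_s))-a^m(\sigma_s)\big\|+\|e_s^m\| .
\]
Summing over $s$ and using \eqref{eq:blocks} and \eqref{eq:excess}, we obtain
\begin{equation}\label{eq:compare}
\limsup_{m\to\infty}\|\hat x_0-x^m(0)\|\le\mathcal B .
\end{equation}
The fields $x^m(0)$ depend on neither the schedule nor the denoisers.

\medskip\noindent\textbf{The limit.}
There is a sequence of patch-averaged samplers, with outputs $\hat x_0^{\,l}$, whose bounds $\mathcal B_l$ tend to zero. To construct it, first take $\sigma_1$ small and $\sigma_S$ large, using Theorem~\ref{thm:denoiser} and $v_\sing=0$. Next refine the schedule to make $\Delta$ small. Finally enlarge the patch, using Lemma~\ref{lem:patch}.

By \eqref{eq:compare}, $\|\hat x_0^{\,l}-\hat x_0^{\,l'}\|\le\mathcal B_l+\mathcal B_{l'}$. The values at the origin therefore converge in $L^2$ to a measurable function of $\zeta$. Applying this function to all shifts of $\zeta$ defines $T$, with $\|\hat x_0^{\,l}-T(\zeta)\|\le\mathcal B_l$. Using \eqref{eq:compare} again and letting $l\to\infty$,
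\begin{equation}\label{eq:converge}
\lim_{m\to\infty}\|x^m(0)-T(\zeta)\|=0 .
\end{equation}
Together, \eqref{eq:compare} and \eqref{eq:converge} prove (a). After averaging over the offset, \eqref{eq:converge} is statement (b).

A fixed finite set lies inside one tile with probability tending to one. The finite-dimensional distributions of $x^m(0)$ thus converge to those of $X$. By \eqref{eq:converge}, $T(\zeta)$ has the law of $X$. \qed

\section{The Spectral Criterion}\label{app:criterion}

\begin{lemma}\label{lem:invisible}
Let $X$ be any source, and let $U$ be a centered filtered noise, with any number of channels, that is jointly stationary with $X$. Let $Z$ be independent of $(X,U)$. Then $\|\E[U\mid Y_\sigma]\|\to0$ as $\sigma\to\infty$.
\end{lemma}

\begin{proof}
Enlarge the probability space so that $U$ is a shift-equivariant function of an i.i.d.\ field $\zeta$, with $Z$ independent of $(X,\zeta)$. Fix $\delta>0$. Approximate $U(0)$ within $\delta$ in $L^2$ by a bounded centered function of finitely many coordinates of $\zeta$, and let $U'$ be the field of its shifts.

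The lattice splits into finitely many classes, within each of which the $U'(j)$ are independent. H\"older's inequality and Hoeffding's lemma give a constant $A$, depending only on $U'$, such that
\[
\log\E\,e^{\langle b,U'_\Lambda\rangle}\le A|b|^2/2
\]
for all finite $\Lambda$ and all vectors $b$. Let $W=(Y_\sigma)_\Lambda$. By the variational formula for relative entropy,
\[
\big\langle b,\E[U'_\Lambda\mid W]\big\rangle-\frac{A|b|^2}2\le D_{\mathrm{KL}}\big(\mathrm{Law}(U'_\Lambda\mid W)\,\big\|\,\mathrm{Law}(U'_\Lambda)\big).
\]
Optimize over $b$ and take expectations. Data processing and \eqref{eq:immse} give
\[
\E\big|\E[U'_\Lambda\mid W]\big|^2\le2A\,I(U'_\Lambda;W)\le2A\,I(X_\Lambda;W)\le\frac{A|\Lambda|v}{\sigma^2}.
\]
The triangle inequality on $\Lambda_n$, followed by Lemma~\ref{lem:limit} for $(U,Y_\sigma)$, yields $\|\E[U\mid Y_\sigma]\|\le\delta+\sqrt{Av}/\sigma$. Let $\sigma\to\infty$ and then $\delta\to0$.
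\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take any stationary coupling of $X$ and $\hat X$, and put $U=\hat X-\E\hat X$. Then
\[
\|X-\hat X\|\ge\|X-U\|\ge\|\E[X-U\mid Y_\sigma]\|\ge\omega(\sigma)-\|\E[U\mid Y_\sigma]\| .
\]
Lemma~\ref{lem:invisible} gives the first inequality.

By \eqref{eq:filters}, $q_l*Z\to0$ and $q_l*Y_\sigma\to X^\sing$. Hence
\begin{equation}\label{eq:visible}
X^\sing\ \text{is a measurable function of }Y_\sigma,\ \text{for every }\sigma>0 .
\end{equation}
It follows that $\mmse(\sigma)\le\|X-X^\sing\|^2=v-v_\sing$, which is the second inequality. \qed

\subsection{Proof of Theorem \ref{thm:criterion}}

Condition (i) implies (ii), (iii) and (iv), by Theorem~\ref{thm:transfer} and Corollary~\ref{cor:schedule}. The output of a patch-averaged sampler is filtered noise. So each of (ii), (iii) and (iv) implies $v_\sing=0$, by Theorem~\ref{thm:lower}.

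In general, $X^\ac$ is a log-concave source with absolutely continuous spectrum, so it is filtered noise. Since $\|X-X^\ac\|^2=v_\sing$, both inequalities of Theorem~\ref{thm:lower} are equalities for $\hat X=X^\ac$. This proves \eqref{eq:exact}.

For independence, let $G$ be a bounded measurable function of the field $X^\ac$ with $\E G(X^\ac)=0$. Applying $G$ to all shifts of $X^\ac$ gives a centered filtered noise that is jointly stationary with $X$. By \eqref{eq:visible} and Lemma~\ref{lem:invisible},
\[
\big\|\E[G(X^\ac)\mid X^\sing]\big\|_2\le\big\|\E[G(X^\ac)\mid Y_\sigma]\big\|_2\longrightarrow0\qquad(\sigma\to\infty).
\]
The left-hand side vanishes for every such $G$, so the two components are independent. \qed

\section{Convex Gibbs Priors}\label{app:gibbs}

Here we prove Theorem~\ref{thm:gibbs}. Log-concave laws have finite moments, so $\eta-\E\eta$ is a source. Let $\alpha$ be its singular component and let $\beta=\eta-\alpha$. By Theorem~\ref{thm:criterion}, $\alpha$ and $\beta$ are independent. We must show that $\alpha=0$.

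\medskip\noindent\textbf{Local changes do not affect $\alpha$.}
Pass to a subsequence in \eqref{eq:filters} along which $q_l*(\eta-\E\eta)$ converges almost surely at every site. This defines $\alpha=\alpha(\eta)$ as a function of the configuration; set it to zero where the limit fails to exist. The coefficients of $q_l$ tend to zero. Therefore $\alpha(\eta-\nabla\psi)=\alpha(\eta)$ for every finitely supported $\psi$.

\medskip\noindent\textbf{Energy differences do not depend on $\alpha$.}
Apply \eqref{eq:gibbs} to $G(\eta)=G_1(\alpha(\eta))\,G_2(\eta-\alpha(\eta))$, with $G_1,G_2$ bounded and measurable. By independence,
\[
\E G_1(\alpha)\;\E G_2(\beta-\nabla\psi)=\E\big[G_1(\alpha)\,G_2(\beta)\,e^{-H_\psi(\alpha+\beta)}\big].
\]
So $e^{-H_\psi(\alpha+\beta)}$ is the density of $\mathrm{Law}(\alpha)\otimes\mathrm{Law}(\beta-\nabla\psi)$ with respect to $\mathrm{Law}(\alpha)\otimes\mathrm{Law}(\beta)$. It is thus almost surely a function of $\beta$ alone. If $\alpha'$ is a copy of $\alpha$ independent of $(\alpha,\beta)$, then almost surely
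\begin{equation}\label{eq:same}
H_\psi(\alpha+\beta)=H_\psi(\alpha'+\beta).
\end{equation}
This holds simultaneously for all rational-valued finitely supported $\psi$. A finite convex function is continuous, so it holds for all finitely supported $\psi$.

\medskip\noindent\textbf{Isolating one edge.}
Fix an edge $e$ from $i$ to $j$, and take $\psi=-s\mathbf 1_i+t\mathbf 1_j$ for real $s,t$. Then $\nabla_e\psi=s+t$, while the contribution of every other edge depends on at most one of $s,t$. Set
\[
g(u)=V(\alpha_e+\beta_e+u)-V(\alpha'_e+\beta_e+u).
\]
Taking the mixed difference of \eqref{eq:same} in $s$ and $t$ gives $g(s+t)-g(s)-g(t)+g(0)=0$. Since $g$ is continuous, it is affine. Hence $\alpha_e-\alpha'_e$ almost surely belongs to
\[
\Pi=\{b\in\R:\ V(\cdot+b)-V\ \text{is affine}\}.
\]
The set $\Pi$ is a closed subgroup of $\R$. If $\Pi=\R$, the distribution $V''$ would be translation invariant, hence constant, and $V$ would be a polynomial of degree at most two. Therefore $\Pi$ is countable.

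The variable $\alpha_e-\alpha'_e$ is log-concave, so it either has a density or is constant. Being supported on a countable set, it is constant. Thus $\alpha_e$ has zero variance, and it vanishes because it is centered. This holds for every edge, so $v_\sing=0$. The remaining assertions follow from Theorem~\ref{thm:transfer}. \qed

\end{document}
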